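# Minimax semiparametric estimate of latent covariance matrix for matrix-variate with heavy-tailed margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niu and Zhao (2019) estimated a latent covariance matrix of low Kronecker rank by combining Kendall's $\tau$ with marginal scale estimates. Their theorem needs a high-level tail condition and knowledge of the standardized margins. We remove both requirements and determine the minimax Frobenius risk when the margins are unknown and have only $a>2$ moments. The rate is sharp in the sample size, both dimensions, the Kronecker rank and the strength of dependence. It has no logarithmic factor and is attained in polynomial time. Under a Gaussian copula, large dimensions compensate for heavy tails: for any $a>2$, the rate for Gaussian data is recovered once the dimensions exceed an explicit power of the sample size. Over the whole transelliptical family, this is impossible for $a<4$.

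*Key words*: matrix-variate, latent covariance matrix, Kronecker product, heavy tails, minimax rate

## 1 Introduction

The covariance matrix of observations $X_1,\dots,X_n\in\mathbb R^{p\times q}$ has $p^2q^2$ entries, so some structure is needed to estimate it from a small sample. A common choice is
$$\Sigma=\sum_{i=1}^rA_i\otimes B_i,\qquad A_i\in\mathbb R^{q\times q},\ B_i\in\mathbb R^{p\times p}.\tag{1.1}$$
For Gaussian data, Tsiligkaridis and Hero (2013) obtained a squared Frobenius error of order $r\max(x,x^2)$, where $x=\{p^2+q^2+\log\max(n,p,q)\}/n$. Puchkin and Rakhuba (2024) replaced $p$ and $q$ by effective ranks, under an exponential moment condition. Both works use the sample covariance matrix.

Rank correlations do not need light tails (Han and Liu, 2014, 2017; Mitra and Zhang, 2014; Barber and Kolar, 2018). Niu and Zhao (2019) brought them to model (1.1). They write $\Sigma=DRD$, estimate the latent correlation matrix $R$ by Kendall's $\tau$, and estimate the diagonal matrix $D$ of standard deviations by median absolute deviations. For bounded variances, their Theorem 2 gives a squared error of order
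$$r\left\{\frac{p^2+q^2+\log n}{n}+\frac{p^2q^2\log^2(pq)}{n^2}+\|\mathcal T(R)\|_{op}^2\frac{\log\max(p,q)}n\right\},\tag{1.2}$$
where $\mathcal T$ is the rearrangement defined below.

That theorem assumes a tail bound for the Kendall matrix, their condition (A1). Its scale estimates also involve $pq$ calibration constants, which depend on the unknown margins. The alternative offered in their Remark 1 needs fourth moments. With only $a\in(2,4)$ moments, a single variance cannot be estimated with squared error of smaller order than
$$n^{-\gamma},\qquad\gamma=2-4/a$$
(Devroye et al., 2016). Treating the entries separately, as Avella-Medina et al. (2018) do for vector data, therefore gives a scale error of order $pq\,n^{-\gamma}$.

We show that this is not optimal. In the model of Niu and Zhao, with unknown margins, $a\in(2,4]$ moments and $\|R\|_{op}\le K$, the minimax risk is of order
$$\min\left\{\frac{K^2r(p^2+q^2)}n,\frac{p^2q^2}n,Kpq\right\}+Kpq\left[\frac1n\min\left\{\frac{rK}{\min(p,q)},1\right\}\right]^{\gamma}.\tag{1.3}$$

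Our main contribution is the second term. We attain it with a scale estimator that pools rare large observations across entries, and we prove a matching lower bound. We also show that the gain from pooling disappears if the copula may be any elliptical copula. To obtain the first term, we bound the Kendall estimator without (A1) and without the quadratic term of (1.2).

The scale estimator draws on two existing ideas. One is truncation of heavy-tailed data (Bubeck et al., 2013), used for low rank recovery by Fan et al. (2021). The other is removal of crowded rows and columns from a sparse matrix (Feige and Ofek, 2005; Keshavan et al., 2010). We carry out this removal separately at every level of the tail.

**Notations.** Put $d=pq$, $N=p+q$ and $m=\min(p,q)$. The linear map $\mathcal T:\mathbb R^{d\times d}\to\mathbb R^{q^2\times p^2}$ is defined by $\mathcal T(A\otimes B)=\mathrm{vec}(A^\top)\mathrm{vec}(B)^\top$. It only moves entries, and (1.1) means $\mathrm{rank}\,\mathcal T(\Sigma)\le r$. For a matrix $Y$, let $[Y]_r$ be its singular value decomposition truncated after $r$ terms, and let $\eta_r(Y)=\|Y-[Y]_r\|_F$. The symbols $\circ$ and $\langle\cdot,\cdot\rangle$ denote the Hadamard product and the trace inner product. Constants $c,C$ are absolute unless stated otherwise.

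## 2 Latent covariance matrix estimation with unknown margins

### 2.1 The model

Let $X_k=(X_{ij,k})$, $1\le k\le n$, be i.i.d. with continuous margins.

**Definition 1.** The distribution is *transelliptical* if there are strictly increasing functions $f_{ij}$ such that $Z_k=\mathrm{vec}(f_{ij}(X_{ij,k}))$ has the law of $\xi_kLU_k$. Here $U_k$ is uniform on a unit sphere, $\xi_k\ge0$ is independent of $U_k$, and $R=LL^\top$ has unit diagonal. The distribution is *nonparanormal* if $Z_k\sim N(0,R)$. The matrix $R$ may be singular.

**Definition 2.** Let $\sigma_{ij}^2=\mathrm{var}(X_{ij,k})$, and let $D$ be the diagonal matrix with diagonal $\mathrm{vec}(\sigma_{ij})$. The *latent covariance matrix* is $\Sigma=DRD$.

For nonparanormal data, $\Sigma$ is the parameter of the margin-preserved model of Niu and Zhao (2019). We use two conditions.

**(C1)** $\|R\|_{op}\le K$, where $1\le K\le pq$.

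**(C2)** For some $a\in(2,4]$ and all $i,j$, we have $\sigma_{ij}\ge1$ and $E|X_{ij,k}-EX_{ij,k}|^a\le M^a$.

Every $R$ satisfies (C1) with $K=pq$, so this condition only measures the dependence. In (C2), any other positive lower bound reduces to $1$ by a change of units.

Let $n\ge4$ and $n_1=\lfloor n/4\rfloor$. We estimate $D$ from the first $2n_1$ observations and $R$ from the others.

### 2.2 Estimate of the latent correlation matrix

For an ordered pair $e=(k,k')$ of distinct indices, put $s_e=\mathrm{sign}(\mathrm{vec}(X_k-X_{k'}))$ and $T=Es_es_e^\top$. Then $R=\sin(\pi T/2)$ entrywise (Han and Liu, 2014). Let $\hat T$ be the average of $s_es_e^\top$ over all pairs, and set
$$\hat R^\tau=\sin(\pi\hat T/2).$$

### 2.3 Estimate of the marginal scales

Let $V=(\sigma_{ij}^2)\in\mathbb R^{p\times q}$. Its transpose is a submatrix of $\mathcal T(\Sigma)$, so
$$\eta_r(V)\le\eta_r(\mathcal T(\Sigma)).\tag{2.1}$$
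In particular, $V$ has rank at most $r$ under (1.1).

For $k\le n_1$, define $Y_{ij,k}=(X_{ij,2k-1}-X_{ij,2k})^2/2$, which has mean $V_{ij}$. With $b=2M^2$, condition (C2) gives
$$EY_{ij,k}^{a/2}\le b^{a/2},\qquad P(Y_{ij,k}>y)\le\psi(y):=(b/y)^{a/2}.\tag{2.2}$$

We speak of the *pooled case* when the model is nonparanormal, $a<4$ and $m>rK$. Define the effective sample size and the truncation level by
$$n_*=\begin{cases}nm/(rK)&\text{in the pooled case},\\ n&\text{otherwise},\end{cases}\qquad y_*=b\,n_*^{2/a}.$$
Thus $\psi(y_*)=1/n_*$. Outside the pooled case, take $\hat V_{ij}=n_1^{-1}\sum_k\min(Y_{ij,k},y_*)$.

In the pooled case, the higher truncation level reduces the bias. However, a few rows or columns may then collect enough large values to distort the singular vectors. Consider the exceedance counts
$$F_{ij}(y)=\#\{k\le n_1:Y_{ij,k}>y\}.$$
Let $F^\circ(y)$ be obtained by setting to zero every row and every column of $F(y)$ whose sum exceeds $2Nn\psi(y)$. Define
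$$\tilde V=\frac1{n_1}\int_0^{y_*}F^\circ(y)\,dy,\qquad\hat V=[\tilde V]_r.\tag{2.3}$$
The integrand changes only at a data value, or where $2Nn\psi(y)$ crosses an integer not exceeding $Nn$. Hence (2.3) is computable in polynomial time.

In both cases, clip the entries of $\hat V$ to $[1,M^2]$ and take square roots. These numbers form the diagonal of $\hat D$.

### 2.4 Estimate of the latent covariance matrix

Put $\hat\Sigma^\tau=\hat D\hat R^\tau\hat D$. Our estimator $\hat\Sigma$ is the Frobenius projection of $\mathcal T^{-1}([\mathcal T(\hat\Sigma^\tau)]_r)$ onto the convex set
$$\mathcal C=\{\Gamma\succeq0:\|\Gamma\|_F^2\le M^4Kpq\}.$$
This set contains $\Sigma$, because $\sigma_{ij}\le M$ and $\|R\|_F^2\le K\,\mathrm{tr}R$. The projection is computed by symmetrizing, discarding negative eigenvalues and rescaling if necessary.

## 3 The properties of the estimates

### 3.1 Bound on $\|\mathcal T(\hat R^\tau)-\mathcal T(R)\|_{op}$

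**Theorem 1.** *Let $\hat R^\tau$ be computed from any number $n\ge2$ of transelliptical observations satisfying (C1). For every fixed diagonal matrix $\Delta$,*
$$E\|\mathcal T(\Delta(\hat R^\tau-R)\Delta)\|_{op}^2\le CK^2\|\Delta\|_{op}^4\frac{p^2+q^2}n.$$

**Remark 1.** Condition (A1) of Niu and Zhao includes the bound $\|\mathrm{cov}(\mathrm{vec}(s_es_e^\top))\|_{op}\le C_0$. Let $x$ be a leading unit eigenvector of $T$, with eigenvalue $\mu$. The variance of $(s_e)_\ell\,x^\top s_e$ is $\mu-\mu^2x_\ell^2$, and averaging over $\ell$ gives $\mu(1-\mu/d)\le C_0$. The arcsine series gives $R\preceq\pi T/2$. So (A1) forces $\|R\|_{op}\le\pi C_0$, except in the nearly rank one case $\mu\ge d-2C_0$. The natural comparison with (1.2) is therefore at bounded $K$.

### 3.2 Bounds for $\hat D$ and $\hat\Sigma$

The following lemma controls each level of (2.3). Its proof is a version of the argument of Kahn and Szemerédi (Friedman et al., 1989; Feige and Ofek, 2005). Cook et al. (2018) observed that this argument needs only tail bounds for linear forms, and not independence.

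**Lemma 1.** *Let $A$ be a random nonnegative $p\times q$ matrix whose mean $\bar A$ has entries at most $\delta$, where $u:=N\delta\ge1$. Suppose that*
$$\log Ee^{\langle H,A\rangle}\le\sum_{i,j}\bar A_{ij}(e^{H_{ij}}-1)\quad\text{for all }H\in\mathbb R^{p\times q}.\tag{3.1}$$
*Let $A^\circ$ be $A$ with all rows and columns of sum greater than $2u$ set to zero. Then $E\|A^\circ-\bar A\|_{op}^2\le Cu$.*

**Theorem 2.** *Under (C1) and (C2),*
$$E\|\hat D-D\|_F^2\le C\{\eta_r^2(V)+pq\,n_*^{-\gamma}\},$$
*where $C$ depends only on $a$ and $M$. The term $\eta_r^2(V)$ is needed only in the pooled case.*

To state the main result, put
$$\rho_n^{(1)}=\min\left\{\frac{K^2r(p^2+q^2)}n,\frac{p^2q^2}n,Kpq\right\},\qquad\rho_n^{(2)}=Kpq\,n_*^{-\gamma}.$$

**Theorem 3.** *In either model of Definition 1, assume (C1) and (C2). For all $n\ge4$ and $p,q,r\ge1$,*
$$\big(E\|\hat\Sigma-\Sigma\|_F^2\big)^{1/2}\le\inf_{\mathrm{rank}(G)\le r}\|G-\mathcal T(\Sigma)\|_F+C\sqrt K\,\eta_r(V)+C\big(\rho_n^{(1)}+\rho_n^{(2)}\big)^{1/2},$$
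*where $C$ depends only on $a$ and $M$. The middle term is needed only in the pooled case. In particular, under (1.1),*
$$E\|\hat\Sigma-\Sigma\|_F^2\le C\big(\rho_n^{(1)}+\rho_n^{(2)}\big).$$

When $a=4$, we have $\rho_n^{(2)}=Kpq/n\le\rho_n^{(1)}$. So for nonparanormal data the last bound has order (1.3) for every $a\in(2,4]$.

To compare with (1.2), take $p=q$ and bounded $r,K$, so that $\|\Sigma\|_F^2\asymp p^2$. Then (1.2) gives a vanishing relative error only if $n\gg p\log p$. Theorem 3 gives it whenever $n\to\infty$, however fast $p$ grows.

**Remark 2.** Our analysis also applies when the calibration constants of Niu and Zhao are known. Let $\hat D$ be any scale estimate independent of $\hat R^\tau$, and let $\bar\sigma$ bound the entries of $D$ and $\hat D$. Without (C2), Theorem 1 and (5.4) below give
$$\|\mathcal T(\hat\Sigma^\tau-\Sigma)\|_{op}=O_p\big(K\bar\sigma^2N/\sqrt n+\sqrt K\,\bar\sigma\|\hat D-D\|_F\big).$$
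This bound can replace Step 1 in the proof of their Theorem 2. Note that $\|\mathcal T(R)\|_{op}\ge\mathrm{tr}(R)/\sqrt{pq}=\sqrt{pq}$. Hence, for bounded $K$ and their scale estimate computed on a split sample, one obtains (1.2) without its middle term.

### 3.3 The minimax rate

Let $\mathcal P$ be the class of all nonparanormal distributions, or of all transelliptical distributions, that satisfy (1.1), (C1) and (C2). For the transelliptical class, $n_*=n$.

**Theorem 4.** *Let $n\ge4$, $r\ge1$, $2\le K\le pq$, $2<a\le4$ and $M\ge3$. For either class,*
$$\inf_{\tilde\Sigma}\sup_{P\in\mathcal P}E\|\tilde\Sigma-\Sigma\|_F^2\ge c\big(\rho_n^{(1)}+\rho_n^{(2)}\big),$$
*where the infimum is over all estimators. The lower bound $c\rho_n^{(1)}$ already holds over the Gaussian members of $\mathcal P$.*

Thus $\hat\Sigma$ is minimax in both classes, up to a factor depending only on $a$ and $M$. The two classes behave differently.

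**Corollary 1.** *Let $p\asymp q$, and fix $r\ge1$, $K\ge2$, $M\ge3$ and $a\in(2,4)$. Up to constant factors, the minimax risks are as follows.*

| Class | Minimax risk |
|---|---|
| Gaussian | $p^2n^{-1}$ |
| Nonparanormal | $p^2\{n^{-1}+(np)^{-\gamma}\}$ |
| Transelliptical | $p^2n^{-\gamma}$ |

*The nonparanormal risk has the Gaussian order if and only if $p\gtrsim n^{(4-a)/(2a-4)}$.*

For example, with three moments, unknown margins cost only a constant factor exactly when $p\gtrsim\sqrt n$.

## 4 Discussion

With infinite fourth moments, the error of a variance estimate comes from values too rare to appear among $n$ observations. Under (1.1), the $pq$ variances depend on at most $r(p+q)$ parameters. A Gaussian copula with bounded $K$ produces large values at different entries almost independently, so each parameter is effectively observed about $nm/r$ times. A general elliptical copula can place all the large values in one rare observation, and then nothing is gained.

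Some limitations remain. Our estimator uses $r$, $K$, $a$ and $M$, and we have not treated their choice from the data. The variances are assumed to be of comparable size. Optimality holds over the stated classes, and for particular light-tailed distributions the bounds of Puchkin and Rakhuba (2024) can be smaller. We report no numerical study.

## 5 Appendix

### 5.1 Auxiliary results

**Lemma 2.** *Assume (C1). For $\ell\le d$, let $\phi_\ell\ge0$ be a function of the $\ell$th coordinates of $Z_1,\dots,Z_n$. In the nonparanormal model,*
$$E\prod_\ell\phi_\ell\le\prod_\ell(E\phi_\ell^K)^{1/K}.$$
*In the transelliptical model, the same holds conditionally on $\xi_1,\dots,\xi_n$, with $2K$ in place of $K$.*

*Proof.* The rows $l_\ell$ of $L$ are unit vectors with $\sum_\ell K^{-1}l_\ell l_\ell^\top\preceq I$. For $n=1$, the two claims are the geometric Brascamp–Lieb inequalities for the Gaussian measure and for the sphere, as stated in Barthe et al. (2011, Section 3.1). The spherical one is due to Barthe et al. (2006). If $L$ has a single column, then $K=d$ and Hölder's inequality suffices.

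For general $n$, integrate one observation at a time. After each integration, the $\ell$th factor again depends only on $\ell$th coordinates. ∎

**Lemma 3.** *Let $v\in\mathbb R^d$ take finitely many values and satisfy $Ee^{x^\top v}\le e^{\|x\|^2/2}$ for all $x$. Then $v$ can be coupled with $g\sim N(0,I)$ so that $v=c_0E(g\mid v)$ and $\mathrm{cov}(g\mid v)\preceq I$, where $c_0$ is absolute.*

*Proof.* The vector $v$ is centered, and $P(|x^\top v|>t)\le2e^{-t^2/2}$ for unit $x$. For such vectors, van Handel (2025, Theorem 1.1) proves $Ef(v)\le Ef(c_1g)$ for all convex $f$, with $c_1$ absolute. Thus $v/(2c_1)$ is dominated by $g/2$ in the convex order.

By Hua et al. (2026, Proposition 3.3), a finitely supported vector dominated by $(1-\epsilon)g$ has a martingale coupling with $g$ in which every conditional law of $g$ has a log-concave density with respect to $N(0,I)$. Such a law has covariance at most $I$ (Brascamp and Lieb, 1976). ∎

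**Lemma 4.** *If $Y=A+E_1+E_2$, then*
$$\|[Y]_r-A\|_F\le\eta_r(A)+2\sqrt{2r}\,\|E_1\|_{op}+2\|E_2\|_F.$$

*Proof.* Let $x$ be the left side and $\eta=\eta_r(A)$. Expand $\|Y-[Y]_r\|_F^2\le\|Y-[A]_r\|_F^2$. Since $[Y]_r-[A]_r$ has rank at most $2r$,
$$x^2-\eta^2\le2\langle E_1+E_2,[Y]_r-[A]_r\rangle\le2\big(\sqrt{2r}\,\|E_1\|_{op}+\|E_2\|_F\big)(x+\eta).\qquad∎$$

### 5.2 Proof of Theorem 1

**Step 1.** *Independent summands.* Let $v_1,\dots,v_t$ be i.i.d. copies of a vector as in Lemma 3. We show that
$$E\Big\|\mathcal T\Big(\frac1t\sum_kv_kv_k^\top-Ev_1v_1^\top\Big)\Big\|_{op}^2\le\frac{CN^2}t.\tag{5.1}$$
Take independent couplings $(v_k,g_k)$, and put $W_k=\mathrm{cov}(g_k\mid v_k)$. Then
$$v_kv_k^\top-Ev_kv_k^\top=c_0^2\{E(g_kg_k^\top-I\mid v_k)-(W_k-EW_k)\}.$$
Since $0\preceq W_k\preceq I$, the average of the $W_k-EW_k$ has mean squared Frobenius norm at most $d/t\le N^2/t$.

For the other part, let $g'$ be an independent copy of $g$. We have $gg^\top-I=E(gg^\top-g'g'^\top\mid g)$, and $gg^\top-g'g'^\top$ has the law of $gg'^\top+g'g^\top$. If $g=\mathrm{vec}(G)$ and $g'=\mathrm{vec}(G')$, then $\mathcal T(gg'^\top)$ equals $(G\otimes G')^\top$ up to the order of rows and columns. By Jensen's inequality, it is therefore enough to prove
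$$E\|S\|_{op}^2\le CtN^2,\qquad S=\sum_{k\le t}G_k\otimes G_k',$$
for independent standard Gaussian $p\times q$ matrices $G_k,G'_k$.

We use a trace argument in the spirit of Haagerup and Thorbjørnsen (1999). For $\mathbf k\in\{1,\dots,t\}^{2N}$, put
$$\mu(\mathbf k)=E\,\mathrm{tr}(G_{k_1}G_{k_2}^\top\cdots G_{k_{2N-1}}G_{k_{2N}}^\top),\qquad\mu_0=E\,\mathrm{tr}(G_1G_1^\top)^N.$$
Monomials in independent standard Gaussians have nonnegative means, so $\mu(\mathbf k)\ge0$. Hölder's inequality for Schatten norms gives $\mu(\mathbf k)\le\mu_0$. Also $\sum_{\mathbf k}\mu(\mathbf k)=t^N\mu_0$, because $\sum_kG_k$ has the law of $\sqrt t\,G_1$. Hence
$$E\|S\|_{op}^{2N}\le E\,\mathrm{tr}(SS^\top)^N=\sum_{\mathbf k}\mu(\mathbf k)^2\le t^N\mu_0^2.$$
The standard tail bound for $\|G_1\|_{op}$ (Vershynin, 2018, Section 4.4) gives $\mu_0\le p(CN)^N$. This proves (5.1).

**Step 2.** *Products of signs.* Let $h$ be odd, and let $\mathbf e=(e_1,\dots,e_h)$ be a list of pairs, possibly overlapping. Put $w_{\mathbf e}=s_{e_1}\circ\cdots\circ s_{e_h}$.

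The $\ell$th coordinate of $w_{\mathbf e}$ is bounded by one and is an odd function of the $\ell$th coordinates of the $Z_k$. It therefore has mean zero given the radii. Lemma 2 and Hoeffding's lemma yield
$$Ee^{x^\top w_{\mathbf e}}\le\prod_\ell\big(e^{2K^2x_\ell^2}\big)^{1/(2K)}=e^{K\|x\|^2}.\tag{5.2}$$
In particular, $0\preceq Ew_{\mathbf e}w_{\mathbf e}^\top\preceq2KI$. For disjoint pairs this matrix equals $T^{\circ h}$. Enlarging the sample if necessary, we conclude that $0\preceq T^{\circ h}\preceq2KI$ as well.

**Step 3.** *The sine series.* We may assume $\|\Delta\|_{op}=1$. The matrix $\hat T^{\circ h}$ is the average of $w_{\mathbf e}w_{\mathbf e}^\top$ over all lists $\mathbf e$.

Let $t=\max\{1,\lfloor n/(2h)\rfloor\}\ge n/(4h)$. For each $\mathbf e$, choose $t$ relabelled copies on disjoint sets of indices. The corresponding vectors are i.i.d., and they remain so after any permutation of the observations. Average over all permutations and all $\mathbf e$. This writes $\hat T^{\circ h}$ as a convex combination of means of $t$ i.i.d. outer products. By (5.1) and (5.2),
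$$\big\{E\|\mathcal T(\Delta(\hat T^{\circ h}-E\hat T^{\circ h})\Delta)\|_{op}^2\big\}^{1/2}\le CKN\sqrt{h/n}.$$

Two independent uniform pairs overlap with probability at most $4/n$. So at most a fraction $2h^2/n$ of the lists contain an overlap, and Step 2 gives
$$\|E\hat T^{\circ h}-T^{\circ h}\|_F\le4Kh^2\sqrt d/n.$$
Finally, $\hat R^\tau-R=\sum_{h\text{ odd}}\pm(\pi/2)^h(\hat T^{\circ h}-T^{\circ h})/h!$. Summing the last two bounds with these coefficients proves the theorem. ∎

### 5.3 Proof of Lemma 1

**Step 1.** *Reduction to a net.* Apply (3.1) with $H$ equal to $\log2$ on one row or column and zero elsewhere. It shows that this row or column is removed with probability at most $e^{u-2u\log2}\le e^{-u/3}$. Let $\bar A^\circ$ be $\bar A$ with the same rows and columns removed as in $A^\circ$. Then
$$E\|\bar A^\circ-\bar A\|_F^2\le2pq\,\delta^2e^{-u/3}\le3u.$$

Take $1/4$-nets of the unit balls of $\mathbb R^p$ and $\mathbb R^q$, and close them under setting coordinates to zero. There are at most $18^N$ pairs $(x,y)$ of net points, and
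$$\|A^\circ-\bar A^\circ\|_{op}\le2\max x^\top(A-\bar A)y,$$
where the maximum is over pairs supported on the retained rows and columns.

**Step 2.** *Light and unbalanced entries.* Call $(i,j)$ *light* if $|x_iy_j|\le\sqrt u/N$, and *heavy* otherwise. Let $H_{ij}=Nx_iy_j/\sqrt u$ on light entries and $H_{ij}=0$ elsewhere. Since $|H_{ij}|\le1$, (3.1) gives
$$\log Ee^{\langle H,A-\bar A\rangle}\le\delta\|H\|_F^2\le N.$$
As $\log18<3$, with probability at least $1-e^{-t}$ the light entries contribute at most $(4+t)\sqrt u$, simultaneously for all net pairs.

The heavy entries of $\bar A$ contribute in absolute value at most $\delta(N/\sqrt u)\sum x_i^2y_j^2\le\sqrt u$.

Call $(i,j)$ *unbalanced* if one of $|x_i|,|y_j|$ exceeds $\sqrt u$ times the other. Then $|x_iy_j|\le(x_i^2+y_j^2)/\sqrt u$. Retained rows and columns have sums at most $2u$, so the unbalanced entries of $A$ contribute at most $4\sqrt u$. It remains to bound $\sum A_{ij}|x_iy_j|$ over heavy, balanced entries.

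**Step 3.** *Sums over rectangles.* For nonempty sets $S$ of rows and $S'$ of columns, let $A(S,S')$ be the sum of the entries in $S\times S'$, and put $s=|S|+|S'|$. Let $\Lambda\ge0$ be the least number such that
$$\theta A(S,S')\le(e^\theta-1)\delta|S||S'|+\Lambda s\log(eN/s)\tag{5.3}$$
for all $S,S'$ and all $\theta>0$.

For fixed sets, $\varphi(z)=\sup_{\theta>0}\{\theta z-(e^\theta-1)\delta|S||S'|\}$ is continuous and nondecreasing. By (3.1), $P(A(S,S')\ge z)\le e^{-\varphi(z)}$, and so $P(\varphi(A(S,S'))>t)\le e^{-t}$. For $t\ge2$, a union bound gives
$$P(\Lambda>t)\le\sum_{s=2}^N\binom Ns(eN/s)^{-ts}\le\sum_{s\ge2}e^{-(t-1)s}\le Ce^{-t}.$$
Hence $E\Lambda^2\le C$.

**Step 4.** *Heavy, balanced entries.* For such an entry, both $\sqrt N|x_i|$ and $\sqrt N|y_j|$ exceed one. For $k,l\ge0$, define
$$S_k=\{i:2^k\le\sqrt N|x_i|<2^{k+1}\},\qquad S'_l=\{j:2^l\le\sqrt N|y_j|<2^{l+1}\},$$
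and put $s_l=\max\{N8^{-l},\sum_{h\ge l}(|S_h|+|S'_h|)\}$. Then $s_l\le N$ and
$$\sum_l4^ls_l\le2N+\tfrac43\cdot2N\le5N.$$

By symmetry, consider $k\ge l$. If $S_k\times S_l'$ contains a heavy, balanced entry, then
$$\theta:=1+\log(2^{k+l+2}/\sqrt u)\ge1,\qquad z:=2^{k-l-1}/\sqrt u\le1.$$
Moreover,
$$1+l\le1+(2l+3)\log2=\theta+\log(1/z)\le\theta\log(e/z).$$
We have $|S_k|+|S'_l|\le s_l$ and $\log(eN/s_l)\le3(1+l)$. Since $s\log(eN/s)$ increases on $(0,N]$, (5.3) implies
$$A(S_k,S_l')\le e^\theta\delta s_ks_l+3\Lambda s_l\log(e/z).$$
On this rectangle $|x_iy_j|\le2^{k+l+2}/N$. Its contribution is therefore at most
$$16e\sqrt u\,\frac{4^ks_k}N\,\frac{4^ls_l}N+24\Lambda\sqrt u\,\frac{4^ls_l}N\,z\log(e/z).$$

For fixed $l$, the values of $z$ lie in a geometric sequence of ratio two within $(0,1]$, so $\sum_kz\log(e/z)\le C$. Summing over $k$ and $l$ gives $C(1+\Lambda)\sqrt u$, uniformly in $(x,y)$. Together with Steps 1–3, this proves the lemma. ∎

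### 5.4 Proof of Theorem 2

Since $V_{ij}\in[1,M^2]$, clipping and taking square roots give $\|\hat D-D\|_F\le\|\hat V-V\|_F$. Put $V^*_{ij}=E\min(Y_{ij,1},y_*)$. By (2.2),
$$0\le V_{ij}-V_{ij}^*\le y_*\psi(y_*)=y_*/n_*=b\,n_*^{-\gamma/2}.$$

**Step 1.** Outside the pooled case, $n_*=n$ and $E\min(Y_{ij,1},y_*)^2\le y_*^2\psi(y_*)$. Since $n_1\ge n/8$, we get $\mathrm{var}(\hat V_{ij})\le8(y_*/n)^2$. Adding the squared bias and summing over $i,j$ proves the claim.

**Step 2.** In the pooled case, fix $0<y\le y_*$. The count $F_{ij}(y)$ is binomial and depends only on the $(i,j)$ coordinates of the observations. Lemma 2 gives
$$Ee^{\langle H,F(y)/K\rangle}\le\prod_{i,j}\big(Ee^{H_{ij}F_{ij}(y)}\big)^{1/K}\le\exp\Big\{\sum_{i,j}\frac{EF_{ij}(y)}K(e^{H_{ij}}-1)\Big\}.$$
Thus $A=F(y)/K$ satisfies (3.1), with $\delta=n\psi(y)/K$ and $u\ge Nn/(Kn_*)=Nr/m\ge1$. The trimming in Lemma 1 is exactly the one that defines $F^\circ(y)$. Hence
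$$E\|F^\circ(y)-EF(y)\|_{op}^2\le CKNn\psi(y).$$

Since $V^*=n_1^{-1}\int_0^{y_*}EF(y)\,dy$, Minkowski's inequality gives
$$\big(E\|\tilde V-V^*\|_{op}^2\big)^{1/2}\le C\sqrt{\frac{KN}n}\int_0^{y_*}\sqrt{\psi(y)}\,dy=\frac{4C}{4-a}\sqrt{\frac{KN}n}\,\frac{y_*}{\sqrt{n_*}}.$$
Apply Lemma 4 with $E_1=\tilde V-V^*$ and $E_2=V^*-V$. Because $rKN/n=mN/n_*\le2pq/n_*$, we obtain
$$\big(E\|\hat V-V\|_F^2\big)^{1/2}\le\eta_r(V)+\frac{C}{4-a}\sqrt{pq}\,\frac{y_*}{n_*}.\qquad∎$$

### 5.5 Proof of Theorem 3

Write $\hat\Sigma^\tau-\Sigma=J_1+J_2$, where $J_1=\hat D(\hat R^\tau-R)\hat D$ and $J_2=\hat DR\hat D-DRD$.

**Step 1.** The estimate $\hat R^\tau$ uses at least $n/2$ observations and is independent of $\hat D$. Conditioning on $\hat D$, Theorem 1 gives
$$E\|\mathcal T(J_1)\|_{op}^2\le CM^4K^2(p^2+q^2)/n.$$
Each entry of $\hat T$ is unbiased with variance at most $C/n$, and the sine is Lipschitz. So also $E\|J_1\|_F^2\le CM^4p^2q^2/n$.

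Since $R^2\preceq KR$, each row of $R$ has squared length at most $K$. If $\bar\sigma$ bounds the entries of $D$ and $\hat D$, it follows that
$$\|J_2\|_F\le2\bar\sigma\|(\hat D-D)R\|_F\le2\bar\sigma\sqrt K\,\|\hat D-D\|_F.\tag{5.4}$$
Here we may take $\bar\sigma=M$.

**Step 2.** Projection onto $\mathcal C$ does not increase the distance to $\Sigma$. Apply Lemma 4, placing $\mathcal T(J_1)$ in either error term. This yields
$$\|\hat\Sigma-\Sigma\|_F\le\eta_r(\mathcal T(\Sigma))+2\min\{\sqrt{2r}\,\|\mathcal T(J_1)\|_{op},\|J_1\|_F\}+2\|J_2\|_F.$$
Also $\|\hat\Sigma-\Sigma\|_F\le2M^2\sqrt{Kpq}$, as both matrices lie in $\mathcal C$. Step 1 and Theorem 2 now give the first claim, and (2.1) gives the second. ∎

### 5.6 Proof of Theorem 4

By transposing the observations, we may assume $p\ge q$. Steps 2 and 3 construct families with $\|R\|_{op}\le2$ for any $p\ge q\ge1$. Step 4 passes to general $K$.

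**Step 1.** *A form of Assouad's lemma.* Let $\Omega$ contain at least three quarters of $\{-1,1\}^J$. For $\omega\in\Omega$, let $P_\omega$ have latent covariance $\Sigma_\omega=\Sigma_0+\sum_j\omega_jE_j$, where the $E_j$ are orthogonal. Suppose that $P_\omega^n$ and $P_{\omega'}^n$ are within $1/2$ in total variation whenever $\omega,\omega'\in\Omega$ differ in one coordinate. Then every estimator satisfies
$$\max_{\omega\in\Omega}E_\omega\|\tilde\Sigma-\Sigma_\omega\|_F^2\ge\frac18\sum_j\|E_j\|_F^2.\tag{5.5}$$

To see this, estimate $\omega_j$ by the sign of $\langle\tilde\Sigma-\Sigma_0,E_j\rangle$. By Bessel's inequality, each wrong sign contributes at least $\|E_j\|_F^2$ to the loss. In each direction $j$, at least $2^{J-2}$ edges of the cube have both ends in $\Omega$. On each such edge, the two error probabilities sum to at least $1/2$. Summing and dividing by $|\Omega|\le2^J$ proves (5.5).

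**Step 2.** *Gaussian distributions.* Let $q_0$ be the largest power of two not exceeding $q$. Form all $q_0\times q_0$ Kronecker products of the matrices
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
They are orthogonal matrices, and they form an orthogonal basis for the trace inner product. Each is symmetric or antisymmetric, so $q_0(q_0+1)/2$ of them are symmetric.

Put $r_0=\min\{r,q_0(q_0+1)/2\}$ and $A_1=I_q$. Let $A_2,\dots,A_{r_0}$ be distinct symmetric products other than the identity, padded with zeros to size $q\times q$. The $A_i$ are mutually orthogonal, with $\|A_i\|_{op}=1$ and $q/2\le\|A_i\|_F^2\le q$.

Let $H=\sum_{i\le r_0}A_i\otimes B_i$, where the $B_i$ are symmetric $p\times p$ matrices of signs. There are $J=r_0p(p+1)/2$ free signs. If they are chosen uniformly, every product of the $B_i$ has nonnegative expected trace. Every product of the $A_i$ has trace at most $q$. Therefore
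$$E\,\mathrm{tr}H^{2p}\le q\,E\,\mathrm{tr}\Big(\sum_iB_i\Big)^{2p}\le qp(Cr_0p)^p.$$
The last step is the norm bound for symmetric matrices with independent sub-Gaussian entries (Vershynin, 2018, Section 4.4). Since $q\le p$, Markov's inequality gives $\|H\|_{op}\le C\sqrt{r_0p}$ on a set $\Omega$ containing at least three quarters of the sign patterns.

For these patterns, take the law $N(0,2I+2\theta H)$ with
$$\theta^2=c\min\{(nq)^{-1},(r_0p)^{-1}\}.$$
For small $c$, its covariance has eigenvalues in $[4/3,8/3]$. Thus $\|R\|_{op}\le2$, and (C2) holds with $M=3$. Since $A_1=I$, (1.1) holds too.

The matrices $E_j$ of Step 1 satisfy $\|E_j\|_F^2\asymp\theta^2q$. Neighbouring sample laws have Kullback–Leibler divergence at most $Cn\theta^2q$, so Pinsker's inequality gives the total variation condition. By (5.5), the minimax risk is at least
$$c\,r_0p^2\theta^2q\ge c'\min\{rp^2/n,\ p^2q^2/n,\ pq\}.\tag{5.6}$$

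**Step 3.** *Heavy-tailed margins.* We use a rare mixture component, as in Devroye et al. (2016). For $0<\epsilon<1$, put
$$Q_\epsilon=(1-\epsilon)N(0,1)+\epsilon N(0,1+\epsilon^{-2/a}).$$
Its variance is $1+\epsilon^{\gamma/2}$, and its $L_a$ norm is at most $3^{1/4}(1+2^{a/2})^{1/a}<3$. It is within $\epsilon$ of $N(0,1)$ in total variation.

Split the columns into $r_1=\min(r,q)$ groups with sizes between $q/(2r_1)$ and $2q/r_1$, and set $\epsilon=r_1/(4nq)$. Attach one sign to each pair formed by a row and a group. Let all entries of $X$ be independent, with law $N(0,1)$ or $Q_\epsilon$ according to their sign.

These distributions are nonparanormal with $R=I$. The matrix $\Sigma$ is diagonal and is a sum of $r_1$ Kronecker products, one for each group. Changing one sign affects at most $2nq/r_1$ observed numbers, so the total variation is at most $1/2$. Here $\sum_j\|E_j\|_F^2=pq\,\epsilon^\gamma/4$, and (5.5) gives the lower bound
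$$c\,pq\,\{\min(r/q,1)/n\}^\gamma.\tag{5.7}$$

For the transelliptical class, compare instead $N(0,I_d)$ with the elliptical law
$$(1-\epsilon)N(0,I_d)+\epsilon N(0,(1+\epsilon^{-2/a})I_d),\qquad\epsilon=1/(2n).$$
The latent covariances differ by $\epsilon^{\gamma/2}I_d$. With $J=1$, (5.5) gives the lower bound
$$c\,pq\,n^{-\gamma}.\tag{5.8}$$

**Step 4.** *General $K$.* Put
$$k_2=\min(q,\lfloor K/2\rfloor),\quad k_1=\lfloor K/(2k_2)\rfloor,\quad p'=\lceil p/k_1\rceil,\quad q'=\lceil q/k_2\rceil.$$
Then $1\le k_1\le p$ and $K/4\le k_1k_2\le K/2$. If $\lfloor K/2\rfloor\le q$, we have $p'=p$ and $q'\asymp q/K$. Otherwise $q'=1$ and $p'\asymp pq/K$. In both cases $p'\ge q'$ and $p'q'\asymp pq/K$.

Let $X'$ be a $p'\times q'$ matrix from one of the families above. Repeat its rows and columns, as evenly as possible, to form a $p\times q$ matrix $X=P_1X'P_2^\top$. Each row is used between $k_1/4$ and $k_1$ times, and each column between $k_2/4$ and $k_2$ times. The squared singular values of $\Pi=P_2\otimes P_1$ therefore lie in $[K/64,K/2]$, and
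$$\Sigma=\Pi\Sigma'\Pi^\top,\qquad R=\Pi R'\Pi^\top.$$

The repetition preserves (1.1), (C2) and the type of the distribution, and it gives $\|R\|_{op}\le K$. An estimator $\tilde\Sigma$ of $\Sigma$ yields the estimator $\Pi^+\tilde\Sigma(\Pi^+)^\top$ of $\Sigma'$, where $\Pi^+$ is the pseudoinverse. Its Frobenius error is at most $64/K$ times that of $\tilde\Sigma$.

Hence (5.6)–(5.8), evaluated at $(p',q')$ and multiplied by $(K/64)^2$, are lower bounds for the original problem. They give, respectively,
$$c\rho_n^{(1)},\qquad cKpq\{\min(rK/q,1)/n\}^\gamma,\qquad cKpq\,n^{-\gamma}.$$
The second is $c\rho_n^{(2)}$ for the nonparanormal class with $a<4$, and the third is $c\rho_n^{(2)}$ for the transelliptical class. For $a=4$, the first suffices because $\rho_n^{(2)}\le\rho_n^{(1)}$. ∎
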